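# Separating the smooth and discontinuous parts of a regression function below the jump detection limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $g+h$ is observed at $n$ equidistant points with Gaussian errors. Here $g$ lies in a known Hölder ball of order $\alpha\ge2$, and $h$ is a step function whose jumps have arbitrary sizes and unknown locations, at least a known distance $\xi$ apart. We show that $g$ can be estimated uniformly consistently if and only if $n\xi^{8/3}\to\infty$. If all jumps are upward, the condition is $n\xi^{5/2}\to\infty$. Both thresholds lie beyond $n\xi^3\asymp1$, where jumps of size and spacing $\xi$ cease to be individually detectable. For $n^{-3/8}\le\xi\le n^{-3/10}$, the minimax risk for $g$, and for the sum of the jumps, has exact order $n^{-1/2}\xi^{-4/3}$. For all other small spacings we determine the risk for $g$ up to logarithmic factors. The pointwise risk for $g'$ is determined up to constants. If instead up to $k$ jumps are allowed inside each interval of a known grid of mesh $\xi$, the condition for consistency becomes $n\xi^{3-1/(2k+1)}\to\infty$. The estimators for closely spaced jumps use products of neighboring slopes.

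*Key words and phrases.* Change-points, incidental parameters, minimax rate, moment matching, saltatory growth.

## 1. Introduction

### 1.1. Background

When a regression function is the sum of a smooth function and a step function, the two summands usually have different causes, and one wants to know each of them. The usual approach is to find the jumps and subtract them. For a single jump, see Müller (1992) and Eubank and Speckman (1994). Pein (2021) exploits the additive structure by combining the fused lasso with kernel smoothing. Wu and Zhou (2019) detect a growing number of shrinking jumps, each exceeding a detection level. Vinas and Amini (2023) give conditions for identifying the two parts in terms of the step heights and the modulus of continuity.

Müller and Stadtmüller (1999) took another route. Assuming a minimal distance between jumps, they estimated the sum of the squared jumps from differences of the data, without locating any jump. Minimal spacing has also been used for variance estimation; see Hao, Niu and Xiao (2023).

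The sum of squares does not reveal how much of the change in the function is due to jumps. Many small jumps can contribute almost nothing to it and still add up to a substantial trend. We ask when such a trend can be told apart from a smooth one. We know of no earlier minimax result for the two parts under a spacing condition when the jumps are too small to detect.

### 1.2. Model

The data are
$$y_i=g(x_i)+h(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n.\tag{1.1}$$
Fix $\alpha\ge2$ and $M>0$. Put $a=\alpha-1$, and let $\nu$ be the largest integer smaller than $a$. Define
$$\mathcal B=\{b:[0,1]\to\mathbf R:\ |b|\le M,\ |b^{(\nu)}(x)-b^{(\nu)}(x')|\le M|x-x'|^{a-\nu}\}.$$
We assume that $g(0)=0$ and $\beta=g'\in\mathcal B$.

As in Müller and Stadtmüller (1999), $S_D(\xi)$ is the class of right-continuous step functions whose jump points are at least $\xi$ away from each other and from the endpoints. The jump sizes are unrestricted. The nondecreasing members form the class $S_D^+(\xi)$. The spacing $\xi$ may depend on $n$.

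We use two conditions on the errors.

**(E1)** They are independent, with $E\varepsilon_i=0$ and $E\varepsilon_i^4\le\mu_4$.

**(E2)** They are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$.

Under (E2), define the minimax risks
$$R_n=\inf_{\hat g}\sup_{g,h}E\|\hat g-g\|_\infty,\qquad V_n=\inf_{\hat\beta}\sup_{g,h}\sup_xE|\hat\beta(x)-g'(x)|,\tag{1.2}$$
where $h$ ranges over $S_D(\xi)$. For $S_D^+(\xi)$ we write $R_n^+$ and $V_n^+$.

Positive constants $c,C$ depend only on $\alpha$, $M$ and $\sigma$ or $\mu_4$. Throughout, $\xi\le\xi_0$ and $n\ge n_0$, for constants $\xi_0,n_0$ depending only on $\alpha$.

### 1.3. Aims and overview

We determine exactly when the minimax risk for $g$ tends to zero.

| Assumption on the jumps | Necessary and sufficient condition |
|---|---|
| Spacing at least $\xi$ | $n\xi^{8/3}\to\infty$ |
| Spacing at least $\xi$, all upward | $n\xi^{5/2}\to\infty$ |
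| At most $k$ inside each grid interval of length $\xi$ | $n\xi^{3-1/(2k+1)}\to\infty$ |

For the first two classes we also obtain the rates of convergence.

The results show that spacing carries information that the number of jumps does not. With spacing, almost $n^{3/8}$ jumps can be tolerated. With only a bound on their number, $n^{1/3+\epsilon}$ jumps make consistency impossible, for every $\epsilon>0$.

Section 2 explains the motivation and the main idea. The estimators are defined in Section 3, and the results are stated in Section 4 and discussed in Section 5. Section 6 contains the proofs, with auxiliary lemmas in the Appendix.

## 2. The stasis side of the growth controversy

### 2.1. How much growth occurs in jumps?

Lampl, Veldhuis and Johnson (1992) proposed that infants grow in jumps and do not grow in between. Heinrichs et al. (1995) disputed this. A test for discontinuity addresses the first half of the proposal. The second half, stasis, says that $g=0$ in (1.1).

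Consider about $1/\xi$ evenly spaced jumps, each of size comparable to $\xi$. Together they produce growth of order one. Merging one of them with its neighbor changes the law of the data by $O(n\xi^3)$ in Kullback–Leibler divergence. If $n\xi^3\to0$, the presence of an individual jump therefore cannot be established. By contrast, if the jump points were known and $g$ were linear, least squares would estimate its slope with error of order $(n\xi^2)^{-1/2}$.

The range in question is thus $n^{-1/2}\ll\xi\ll n^{-1/3}$. It is also the range specified by conditions (A1), (A3) and (A4) of Müller and Stadtmüller (1999).

### 2.2. Preliminary analysis of a linear trend

This subsection is motivation only. Let $g(x)=\beta x$. In each of $N\asymp1/\xi$ intervals shorter than $\xi$, compute three slopes from adjacent stretches of data:
$$S_{tj}=\beta+\eta_{tj}+Z_{tj},\qquad j=1,2,3.$$
The noise terms $Z_{tj}$ are independent and of size
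$$s=(n\xi^3)^{-1/2}.$$
The terms $\eta_{tj}$ come from jumps, and at most one in each triple is nonzero.

Let $\bar\eta$ be the average of all the $\eta_{tj}$. The total slope $\mu=\beta+\bar\eta$ is easy to estimate. Direct expansion gives
$$\frac1{3N}\sum_t\sum_{j<l}E(S_{tj}-\mu)(S_{tl}-\mu)=-\bar\eta^2,\qquad \frac1N\sum_tE\prod_j(S_{tj}-\mu)=2\bar\eta^3.\tag{2.1}$$
Products of two slopes determine $\bar\eta$ up to sign, with error about $sN^{-1/4}$. Products of three also determine the sign, with error about $sN^{-1/6}$. These errors correspond to the first two thresholds in the table.

If the grouping into triples is ignored, the problem becomes that of estimating a normal mean when a fixed fraction of the observations is shifted. There the error decreases only logarithmically in $N$; see Carpentier et al. (2021) and Kotekal and Gao (2025).

Products of adjacent increments are used against jumps in the bipower variation of Barndorff-Nielsen and Shephard (2004). Moment equations formed from products with at least one valid factor appear in Sun, Liu and Tchetgen Tchetgen (2023). The rate $N^{-1/6}$ also arises for two-component mixtures [Heinrich and Kahn (2018)].

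## 3. Product equations and proposed estimators

Put $\kappa_n=n^{-1/(2\alpha+1)}$. In this section $\xi\le\kappa_n$, which is equivalent to $\xi^a\le s$. Define
$$r_1=(n\xi^{8/3})^{-1/2},\qquad r_2=(n\xi^{5/2})^{-2a/(4a+1)},\qquad v=(n\xi^{8/3})^{-3a/(6a+1)}.\tag{3.1}$$

**Slopes.** Let $q=\nu+4$ and $L=\lfloor n\xi/(8q)\rfloor$. Divide the design into *cells* of $8L$ consecutive points and *groups* of $q$ consecutive cells. A group occupies a half-open interval of length between $\xi/2$ and $\xi$, so it contains at most one jump.

For the cell with indices $i+1,\dots,i+8L$, put
$$S^\circ=\frac n{12L^2}\sum_{l=1}^{2L}(y_{i+6L+l}-y_{i+l}),\qquad S=\frac n{2L^2}\sum_{\substack{1\le l\le2L\\ l\text{ odd}}}(y_{i+4L+l}-y_{i+2L+l}).\tag{3.2}$$
Define $S^*$ like $S$, with even $l$. These are three averages of difference quotients, based on disjoint observations.

The outer slopes $S^\circ$ protect against large jumps. In each group, discard the cell whose removal leaves the other outer slopes closest, in Euclidean distance, to a polynomial of degree at most $\nu$ in the cell index. Keep the first three remaining cells.

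For $b\in\mathcal B$, let $X_{tj}(b)$ be the slope $S$ of the $j$th kept cell of group $t$, computed from the residuals $y_i-\int_0^{x_i}b$. Then
$$X_{tj}(b)=(\beta-b)_{tj}+\eta_{tj}+Z_{tj}.\tag{3.3}$$
Here $u_{tj}$ denotes the weighted average of a function $u$ over the cell that (3.2) induces, $\eta_{tj}$ is the contribution of $h$, and $Z_{tj}$ is that of the errors. Put
$$Q_{tj}(b)=\prod_{l\ne j}X_{tl}(b),\qquad T_t(b)=X_{t1}(b)X_{t2}(b)X_{t3}(b).$$
At $b=\beta$ these products have mean zero, whatever the jumps are. A star marks the same quantities computed from $S^*$. We often suppress the index $t$.

**Criteria.** Divide the groups into *blocks* of between $K$ and $2K$ consecutive groups, and put $H=K\xi$. Attach the leftover end of $[0,1]$ to the last block. For a run $J$ of consecutive groups, write
$$[w]_J=K^{-1}\max_{J'\subset J}\Big|\sum_{t\in J'}w_t\Big|,$$
where $J'$ ranges over runs. On a block $I$, let $\|u\|=\sup_I|u|$ and
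$$\rho_1(b)=K^{-1}\max_{j,\,J\subset I}\Big(-\sum_{t\in J}X_{tj}(b)\Big)_+,\qquad \rho_2(b)=\max_j[Q_j(b)]_I^{1/2},\qquad \rho_3(b)=[T(b)]_I^{1/3}.$$

**Estimators.** All optimizations are over $\mathcal B$, separately on each block. This class is compact in the supremum norm and the criteria are continuous, so measurable optimizers exist. Let $K_0$ and $A$ be sufficiently large constants, depending on $\alpha$ and $M$.

1. *The derivative.* Take $K=\max\{K_0,\lceil v^{1/a}/\xi\rceil\}$, and let $\hat\beta$ minimize $\rho_2+\rho_3$.

2. *Upward jumps.* Take $K=\max\{K_0,\lceil r_2^{1/a}/\xi\rceil\}$. Let $\hat\beta^+$ minimize $\rho_1+\rho_2$, and put $\hat g^+(x)=\int_0^x\hat\beta^+$.

3. *The smooth part, with jumps of either sign.* Take $K$ as in 2, and put $r=r_1+H^a$. Let $b^0$ minimize $\rho_2(b)$, let $b^1$ maximize $\|b-b^0\|-A\rho_2(b)$, and put $e=b^1-b^0$. If $\|e\|\le r$, set $\hat\lambda=0$. Otherwise let $J$ be a longest run on which $|e|\ge\|e\|/2$, and set
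$$\hat\lambda=-2\sum_{t\in J}T_t^*(b^0)\Big/\sum_{t\in J}e^*_{t1}e^*_{t2}e^*_{t3}.\tag{3.4}$$
The estimate is $\tilde g(x)=\int_0^x(b^0+\hat\lambda e)$.

In the third estimator, $b^0$ and $b^1$ correspond to the two signs left open by the quadratic equation in (2.1). One block may contain too little information to choose between them. The weight $\hat\lambda$ is a noisy but nearly unbiased choice, and its noise averages out on integration.

If $L=0$, if there are fewer than $K$ groups, or if the target rate exceeds one, we use the zero estimator. In these cases the target rate is bounded below, and the risk is at most $M$.

## 4. Minimax results and thresholds for separation

**Theorem 4.1.** *Let $\alpha\ge2$ and assume (E2).*

*(i) If $\xi\le\kappa_n$, then, with $\ell=\log(3+1/r_2)$,*
$$c\min\{1,r_1+r_2/\ell\}\le R_n\le C\min\{1,r_1+r_2\},\tag{4.1}$$
$$c\min\{1,r_2/\ell^2\}\le R_n^+\le C\min\{1,r_2\}.\tag{4.2}$$
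*The estimators $\tilde g$ and $\hat g^+$ satisfy these upper bounds under (E1) as well.*

*(ii) If $\xi>\kappa_n$, then, with $r_3=\xi^{-1}n^{-\alpha/(2\alpha+1)}$,*
$$c\,r_3/\log^2(1/\xi)\le R_n^+\le R_n\le Cr_3\sqrt{\log n}.\tag{4.3}$$

*If $n\xi\ge2$, the same bounds hold for estimating the sum of the jumps, $h(1)-h(0)$, under absolute error.*

**Corollary 4.2.** *Let $\alpha\ge2$ and assume (E2). Then $R_n\to0$ if and only if $n\xi^{8/3}\to\infty$, and $R_n^+\to0$ if and only if $n\xi^{5/2}\to\infty$. Moreover,*
$$R_n\asymp\min\{1,\,n^{-1/2}\xi^{-4/3}\}\qquad\text{for }\xi\le n^{-3/10}.\tag{4.4}$$

The corollary follows from two observations. The upper bound in (4.3) always tends to zero. Also, if $r_1\le1$, then $r_2\le n^{-2/5}\xi^{-1}$, which is at most $r_1$ for $\xi\le n^{-3/10}$.

The rate (4.4) does not depend on $\alpha$, so additional smoothness does not help in this range. For the derivative, which in growth studies is the velocity between jumps, there is no logarithmic gap at any spacing.

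**Theorem 4.3.** *Let $\alpha\ge2$, assume (E2), and put $\bar\xi=\min(\xi,\kappa_n)$. Then*
$$V_n\asymp\min\{1,(n\bar\xi^{8/3})^{-3a/(6a+1)}\},\qquad V_n^+\asymp\min\{1,(n\bar\xi^{5/2})^{-2a/(4a+1)}\}.$$
*The upper bounds hold under (E1) as well.*

For $\xi\ge\kappa_n$, both rates equal the rate $n^{-(\alpha-1)/(2\alpha+1)}$ of Stone (1980) for a model without jumps.

The last theorem shows the effect of letting jumps cluster. For integer $1/\xi$, let $S_k(\xi)$ be the class of step functions with at most $k$ jumps in each open interval $((j-1)\xi,j\xi)$. Jumps at the grid points are permitted.

**Theorem 4.4.** *Fix $k\ge1$ and $\alpha\ge2$, and assume (E2). The minimax risk for $g$ with $h\in S_k(\xi)$ tends to zero if and only if $n\xi^{3-1/(2k+1)}\to\infty$.*

The class of all step functions with at most $m$ jumps contains $S_k(\xi)$ for $1/\xi=\lfloor m/(k+1)\rfloor$. Taking $k$ large shows that consistency over that class is impossible when $m\ge n^{1/3+\epsilon}$.

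## 5. Further remarks on saltatory growth

Suppose that a curve has upward jumps and that $n^{-2/5}\ll\xi\ll n^{-1/3}$. By Theorem 4.1, the growth in jumps and the growth between jumps can both be estimated consistently. Stasis can then be tested against any fixed amount of smooth growth, even for the individually undetectable jumps of Section 2.1. If $\xi=O(n^{-2/5})$, no estimator of smooth growth is uniformly consistent. Requiring $g$ to increase does not change this, since $Mx/2$ can be added to the functions in our lower bounds.

Some smoothness beyond a bounded derivative is necessary. In the class $\{g\in C^1:|g'|\le M\}$ of Müller and Stadtmüller (1999), the risk stays bounded away from zero when $\xi\le n^{-1/3-\epsilon}$; see Section 6.4. We do not treat $1<\alpha<2$.

The logarithmic factors accompanying $r_2$ and $r_3$ remain undetermined. The estimators of Section 3 do not use the error variance, but they do use $\xi$, $\alpha$ and $M$. They involve nonconvex optimization, and we make no claim about their computational cost or their accuracy in short series.

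## 6. Proofs of the main results

For a sequence $\phi$ on a run $J$, let $|\phi|_{BV}$ be its maximum modulus plus its total variation. Summation by parts gives
$$[\phi w]_J\le|\phi|_{BV}[w]_J.\tag{6.1}$$

### 6.1. Upper bounds in Theorem 4.3 and in (4.2)

Since $S_D(\xi)\subset S_D(\bar\xi)$, we may assume $\xi\le\kappa_n$. Fix a block. Let $b,\tilde b\in\mathcal B$ and $u=\tilde b-b$, and suppose that $\|u\|\ge H^a$. Write $\bar\rho_l=\rho_l(b)+\rho_l(\tilde b)$. By Lemma A2, there is a run $J$ of at least $cK$ groups on which $u$ has constant sign and $|u|\ge\|u\|/2$.

Since $X_j(\tilde b)=X_j(b)-u_j$, expansion gives
$$u_1u_2u_3=\sum_ju_j\{Q_j(b)+Q_j(\tilde b)\}-2\{T(b)-T(\tilde b)\}.$$
Summing over $J$ and using (6.1) and Lemma A2(i), we get $c\|u\|^3\le\|u\|\bar\rho_2^2+\bar\rho_3^3$. Hence, for all $b,\tilde b\in\mathcal B$,
$$\|\tilde b-b\|\le C(H^a+\bar\rho_2+\bar\rho_3).\tag{6.2}$$

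Next, by Lemma A3, the sum over $J$ of $X_1(b)+X_1(\tilde b)$ has modulus at most $CK\bar\rho_2^2/\|u\|$. The sum of their difference $u_1$ has modulus at least $cK\|u\|$. One of the two sums $\sum_JX_1(b)$ and $\sum_JX_1(\tilde b)$ is therefore at most $-cK\|u\|+CK\bar\rho_2^2/\|u\|$. Both are at least $-K\bar\rho_1$. Hence
$$\|\tilde b-b\|\le C(H^a+\bar\rho_1+\bar\rho_2).\tag{6.3}$$

For upward jumps $\eta_{tj}\ge0$, so $\rho_1(\beta)\le\max_j[Z_j]_I$. Apply (6.2) and (6.3) to $\beta$ and the respective minimizers. Lemma A1 yields
$$E\|\hat\beta-\beta\|\le C(H^a+sK^{-1/6}),\qquad E\|\hat\beta^+-\beta\|\le C(H^a+sK^{-1/4}).$$
With the stated choices of $K$, these bounds are at most $Cv$ and $Cr_2$. Integration gives the upper bound in (4.2). ∎

### 6.2. Upper bound in (4.1)

We may assume $r_1\le1$. On a fixed block put $d=\beta-b^0$, $F=\|d-e\|$ and
$$\zeta=r+\rho_2(\beta)+\max_j[Z_j]_I+(KL)^{-1}\sum_{t\in I}\omega_t,$$
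with $\omega_t$ from Lemma A1. We have $sK^{-1/4}\le r$ and $s/L\le Cs\xi^{1/6}=Cr_1$. That lemma therefore gives
$$E\zeta^4\le Cr^4.\tag{6.4}$$

*Step 1: one of the two candidates is close to $\beta$.* The definitions of $b^0$ and $b^1$ imply $\rho_2(b^0)\le\zeta$ and $\|e\|-A\rho_2(b^1)\ge\|d\|-A\zeta$. Since $\|e\|-\|d\|\le\min(\|e\|,F)$, it follows that
$$\|d\|\le\|e\|+A\zeta,\qquad \rho_2(b^1)^2\le2\zeta^2+2\|e\|F/A^2.\tag{6.5}$$
We claim that
$$\min(\|d\|,F)\le C\zeta.\tag{6.6}$$

Let $A_1$ be the constant in Lemma A2(iii). If one of $\|d\|,\|e\|,F$ is at most $A_1\zeta$, the claim follows from (6.5). Otherwise there is a run $J'$ of at least $cK$ groups on which each of $d,e,d-e$ has modulus at least $c$ times its norm. Apply Lemma A3 to the pairs $(b^0,\beta)$ and $(b^0,b^1)$, and subtract. This gives
$$cF\le[d_1-e_1]_{J'}\le C(\zeta+F/A^2),$$
with constants that do not depend on $A$. For large $A$, (6.6) follows.

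*Step 2: conditional bias.* Let $\mathcal F$ be generated by the observations used in the slopes $S^\circ$ and $S$, and put $\lambda=E(\hat\lambda\mid\mathcal F)$. We show that
$$\|\lambda e-d\|\le C\zeta^4/r^3.\tag{6.7}$$
For $\|e\|\le r$ this follows from (6.5), because $\zeta\ge r$. Suppose that $\|e\|>r$. By Lemma A2(ii), the denominator in (3.4) has modulus at least $cK\|e\|^3$.

At most one $\eta_j^*$ in each group is nonzero, so
$$-2E\{T^*(b^0)\mid\mathcal F\}=d_1^*d_2^*d_3^*-\sum_j(2\eta_j^*+d_j^*)\prod_{l\ne j}d_l^*.\tag{6.8}$$
By (3.3),
$$2\eta_j+d_j=\{2X_j(b^0)-e_j\}-(d_j-e_j)-2Z_j.$$
Lemma A3 and (6.5) control the first term on the right. To pass to starred quantities, note that $[\eta_j-\eta_j^*]_I\le\zeta$ by Lemma A1. The weights defining $d_j$ and $d_j^*$ differ by a shift of $1/n$, so Lemma A2(i) gives $|d_j-d_j^*|\le C/(n\xi)\le Cr$. Therefore
$$[2\eta_j^*+d_j^*]_J\le C(F+\zeta^2/r).$$
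Put $\lambda_0=\sum_Jd_1^*d_2^*d_3^*/\sum_Je_1^*e_2^*e_3^*$. From (6.1), (6.8) and Lemma A2(i),
$$|\lambda-\lambda_0|\,\|e\|\le C\frac{(\|d\|+r)^2}{\|e\|^2}\,(F+\zeta^2/r).\tag{6.9}$$

By (6.6) there are two cases.

- If $\|d\|\le C\zeta$, then $F\le\|e\|+C\zeta$. The right side of (6.9) is at most $C\zeta^4/r^3$, and $|\lambda_0|\|e\|\le C\zeta^3/r^2$.
- If $F\le C\zeta$, use the bound $\|d\|+r\le C\|e\|\zeta/r$ from (6.5). The right side of (6.9) is again at most $C\zeta^4/r^3$, and
$$|\lambda_0-1|\,\|e\|\le CF(\|d\|+\|e\|)^2/\|e\|^2\le C\zeta^3/r^2.$$

In both cases (6.7) follows.

*Step 3: variance and integration.* The three factors of $T_t^*(b^0)$ are conditionally independent, so
$$\operatorname{var}\{T_t^*(b^0)\mid\mathcal F\}\le Cs^2(s^2+\|d\|^2+\omega_t^2)^2.$$
Using (6.4), (6.5) and $s=r_1\xi^{-1/6}$, we obtain
$$E\{(\hat\lambda-\lambda)^2\|e\|^2\}\le\frac{Cs^2}{K}\Big(1+\frac{s^4}{r^4}\Big)\le\frac{Cr^2}{H}.\tag{6.10}$$
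Now write
$$\tilde g(x)-g(x)=\int_0^x(\lambda e-d)+\int_0^x(\hat\lambda-\lambda)e.$$
The first term has expected supremum at most $Cr$, by (6.4) and (6.7).

In the second term, the $O(1/H)$ blocks make conditionally independent, centered contributions. By (6.10), their second moments sum to at most $Cr^2$. Doob's inequality bounds the expected maximum over block endpoints by $Cr$. The contribution of an incomplete block is at most $CH\{\sum_I(\hat\lambda-\lambda)^2\|e\|^2\}^{1/2}$, whose expectation is also at most $Cr$. Finally, $r\le C(r_1+r_2)$. ∎

### 6.3. Remaining upper bounds in Theorem 4.1

For (4.3) we use a multiresolution norm, as in Davies and Kovac (2001). Let $\|y\|_*=\max_J|J|^{-1/2}|\sum_{i\in J}y_i|$, where $J$ ranges over intervals of indices. Choose $\hat f=\hat g+\hat h$ in the model with $\|y-\hat f\|_*$ within one of its infimum. With $f=g+h$, we have $\|\hat f-f\|_*\le2\|\varepsilon\|_*+1$. Put
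$$u=\hat g-g,\qquad w=\kappa_n/3,\qquad\delta=\kappa_n^\alpha(1+\|\varepsilon\|_*).$$

Let $U$ be an open interval of length $w$ with no jump of $h$ or $\hat h$. On $U$, the function $\hat f-f$ equals $u$ plus a constant and is within $Cw^\alpha$ of its Taylor polynomial $P$. By Markov's inequality for polynomials, $|P|\ge\frac12\sup_U|P|$ on a subinterval of length $cw$. Summing over the design points there gives $\sup_U|P|\le C\delta$. Thus $|\hat f-f|\le C\delta$ on $U$. Taylor expansion also gives $|u'|\le C\delta/w$ within distance $3w$ of $U$.

Every open interval of length $3w$ contains at most two jumps of $h$ and $\hat h$ together, and hence contains such a $U$. So $|u'|\le C\delta/w$ everywhere. The jumps cut $[0,1]$ into at most $2/\xi+1$ pieces. On each piece the oscillation of $u$ is at most $C\delta$: use the bound on $\hat f-f$ for pieces of length at least $w$, and the bound on $u'$ for the others. Hence $\|u\|_\infty\le C\delta/\xi$. Since $E\|\varepsilon\|_*\le C\sqrt{\log n}$, the upper bound in (4.3) follows.

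To estimate $h(1)-h(0)$, average the residuals $y_i-\hat g(x_i)$ over $x_i\ge1-\xi$ and over $x_i<\xi$, and subtract. The expected error is at most $2E\|\hat g-g\|_\infty+C(n\xi)^{-1/2}$. The last term is absorbed by each of the stated upper bounds. ∎

### 6.4. Lower bounds in Theorems 4.1 and 4.3

The classes grow as $\xi$ decreases. In proving a bound truncated at one, we may therefore increase $\xi$ until the rate in question is at most one. Then $n\xi\ge1$.

Appendix A.2 constructs a random function $W$ on a block of length $H=Kw$. For $|\theta|\le1$, the function $\theta W$ is the sum of a step function and a smooth function with derivative $-\theta\delta\psi(\cdot/H)$, where $\psi$ is a fixed bump. The jumps are upward if $\theta\ge0$. They have spacing at least $\xi$ if $w=4C_0\xi$ or if $K=1$.

We place blocks inside $[1/4,3/4]$, separated by gaps of length $\xi$. If $\delta=c_0H^a$ with $c_0$ small, the resulting functions belong to the model. They vanish at both endpoints, so $h(1)-h(0)=-g(1)$. Lower bounds for $g(1)$ thus also apply to the sum of the jumps.

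Unless stated otherwise, $w=4C_0\xi$. The quantity $z$ in (A.1) is then of order $\delta/s$.

*The term $r_1$.* Take one block with $1/4\le H\le1/2$, and reduce $\delta$ to a small multiple of $r_1$. Then $Kz^6\asymp(\delta/r_1)^6$. By Lemma A4, the laws for $\theta=1$ and $\theta=-1$ are at total variation distance at most $1/2$. Their values of $g(1)$ differ by at least $cr_1$. The two-point bound gives $R_n\ge cr_1$.

*The derivative.* Let $\xi\le\kappa_n$. Take one block with $K=\lceil v^{1/a}/(8w)\rceil$. Then $H^a\asymp v$ and $Kz^6\le Cc_0^6$. Comparing $\theta=\pm1$ at the center of the block gives $V_n\ge cv$, by Lemma A4.

For the remaining cases, choose
$$K=\lceil r_2^{1/a}/(8w)\rceil\quad\text{if }\xi\le\kappa_n,\qquad K=1,\ w=\kappa_n\quad\text{if }\xi>\kappa_n.\tag{6.11}$$
In both cases $Kz^4\le Cc_0^4$. By Lemma A5 with $p=1$, the laws for $\theta=0$ and $\theta=1$ are at distance at most $1/2$. Thus $V_n\ge V_n^+\ge cH^a$. This completes the proof of Theorem 4.3.

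*The terms $r_2$ and $r_3$.* We use moment matching, as in Lepski, Nemirovski and Spokoiny (1999). Keep (6.11), and take $B\asymp1/(H+\xi)$ blocks with independent copies of $W$. Put $p=\lceil\log_2(4B)\rceil$.

By Markov's inequality, a polynomial $P$ of degree at most $p$ with $P'(0)=1$ satisfies $\sup_{[0,1]}|P|\ge1/(2p^2)$. By Bernstein's inequality, $\sup_{[-1,1]}|P|\ge1/p$. These are lower bounds for the distance of $x$ from the span of $1,x^2,\dots,x^p$. The Hahn–Banach theorem and the Jordan decomposition therefore give probability measures $\pi_0,\pi_1$ with equal moments of orders $2,\dots,p$, whose means differ by at least $\gamma_p$. Here $\gamma_p=p^{-2}$ for measures on $[0,1]$, and $\gamma_p=p^{-1}$ for measures on $[-1,1]$.

Draw the amplitudes of the blocks independently from $\pi_0$ or from $\pi_1$. By Lemma A5, the two laws of the data are at distance at most $B2^{-p}\le1/4$. The prior means of $g(1)$ differ by at least $c\delta HB\gamma_p$, and its prior standard deviations are at most $C\delta H\sqrt B$.

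If $B$ exceeds a suitable constant, Chebyshev's inequality puts $g(1)$ within a quarter of this difference from its mean, with probability at least $7/8$ under each prior. Reduction to testing then bounds the risk below by
$$c\,\delta HB\gamma_p.\tag{6.12}$$
For bounded $B$, the same bound follows from one block with $\theta\in\{0,1\}$.

If $\xi\le\kappa_n$, then $\delta HB\asymp r_2$ and $p\le C\ell$. If $\xi>\kappa_n$, then $\delta HB\asymp r_3$ and $p\le C\log(1/\xi)$. This completes the proof of Theorem 4.1. ∎

For the assertion about $C^1$ in Section 5, it suffices to take $\xi=n^{-1/3-\epsilon}$ with $\epsilon<2/3$. Use $K=1$, $w=\xi$ and $\delta=M$. Then $z$ is polynomially small, so a fixed $p$ makes $B$ times the first bound in Lemma A5 tend to zero. The bound (6.12) is then a positive constant.

### 6.5. Proof of Theorem 4.4

Constants may now depend on $k$.

*Sufficiency.* If $\xi>\kappa_n$, subdivide the grid so that its mesh lies in $[\kappa_n/2,\kappa_n]$. We may thus assume $\xi\le\kappa_n$. Inside each open grid interval place one group of $q=\nu+3k+1$ equal consecutive cells, each with a number of points of order $n\xi$. Add to and subtract from each slope $S$ an independent centered normal variable with the same variance. This gives two independent slopes with equal means.

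Use the first copies to discard the $k$ cells whose removal leaves the best polynomial fit of degree at most $\nu$. Keep $2k+1$ of the others. A vector with at most $k$ nonzero entries among $q-k\ge\nu+k+1$ is at distance at least $c$ times its norm from these polynomials. As in Lemma A1, the jump contributions in the kept cells therefore have $l$th absolute moments $O(s^l)$, for each fixed $l$.

Form residual slopes $X_j(b)$ from the second copies, and let $\hat\beta$ minimize
$$\rho(b)=\max_{D\subset\{1,\dots,2k+1\},\ |D|>k}\Big[\prod_{j\in D}X_j(b)\Big]_I^{1/|D|}.$$
At $b=\beta$, each product contains a factor free of jumps and so has mean zero. Doob's inequality gives $E\rho(\beta)\le CsK^{-1/(4k+2)}$.

For $u=\tilde b-b$, let $P(x)=\prod_{j=1}^{2k+1}\{X_j(b)-xu_j\}$. The integral
$$\int_0^1x^k(1-x)^kP^{(2k+1)}(x)\,dx$$
is a nonzero constant times $\prod_ju_j$. Integration by parts, which gives the classical Hermite–Obreshkov formula, expresses it as a linear combination of $P^{(l)}(0)$ and $P^{(l)}(1)$ with $l\le k$. Each of these is a linear combination of products of $l$ factors $u_j$ and $2k+1-l$ residual slopes at $b$ or at $\tilde b$.

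If $\|u\|\ge H^a$, summation as in Section 6.1 gives
$$\|u\|^{2k+1}\le C\sum_{l=0}^k\|u\|^l\{\rho(b)+\rho(\tilde b)\}^{2k+1-l}.$$
Consequently $E\|\hat\beta-\beta\|\le C\{H^a+s(\xi/H)^{1/(4k+2)}\}$. Under the stated condition, this tends to zero if $H\to0$ slowly enough. Integration gives a uniformly consistent estimator of $g$.

*Necessity.* The Padé polynomials
$$P_m(x)=\sum_{j=0}^m\binom mj\frac{(2m-j)!}{(2m)!}x^j$$
satisfy the classical relation $P_m(x)-\exp(x)P_m(-x)=O(x^{2m+1})$.

Let $u_l$ be the moments of the uniform law on $[-1,1]$. For $l_1+\dots+l_k\le2k$, prescribe
$$E\prod_{i=1}^k\Delta_i^{l_i}=\mu^j\frac{(2m-j)!}{(2m)!}\prod_{i:\,l_i\ge2}u_{l_i},$$
where $m=\#\{i:l_i\le1\}$ and $j=\#\{i:l_i=1\}$. A unique polynomial of degree at most $2k$, viewed as a signed density on $[-1,1]^k$, has these moments. At $\mu=0$ it is the uniform density. It is therefore positive for some fixed $\mu>0$.

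Take $(\Delta_1,\dots,\Delta_k)$ with this density and independent uniform variables $U_1,\dots,U_k$. Put
$$W(x)=\sum_i\Delta_i1\{x\ge U_i\}-\mu x/2,\qquad0\le x<1.$$
For points $t_i$ and coefficients $c_i$, let $\phi(x)=\sum_ic_i1\{t_i\ge x\}$, $\phi_l=\int_0^1\phi^l$ and $\Phi=\sum_{l\ge2}u_l\phi_l/l!$. Up to terms of degree greater than $2k$ in the $c_i$,
$$E\exp\Big\{\sum_ic_iW(t_i)\Big\}=\sum_{m=0}^k\binom km\Phi^{k-m}\exp(-\mu\phi_1/2)P_m(\mu\phi_1).$$
The series $\Phi$ is even and starts in degree two. The odd part of $\exp(-x/2)P_m(x)$ starts in degree $2m+1$. Hence $W$ and $-W$ have the same moments up to order $2k$. In particular, $EW=0$.

On the grid intervals place independent rescaled copies of $\delta\xi W$, or of $-\delta\xi W$. These functions have $g(x)=\mp\delta\mu x/2$ and $h\in S_k(\xi)$. On one interval, the signal divided by $\sigma$ has norm at most $z$, where $z^2=C\delta^2\xi^2(n\xi+1)$. By Jensen's inequality, both likelihood ratios with respect to pure noise are at least $\exp(-z^2/2)$. Expanding their squared $L^2$ distance in moments, we bound the $\chi^2$ divergence on one interval by
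$$\exp(z^2/2)\sum_{l>2k}4z^{2l}/l!\le Cz^{4k+2}\qquad(z\le1).$$
Suppose that $n\xi^{3-1/(2k+1)}$ is bounded along a subsequence. Then a fixed small $\delta$ makes $z^{4k+2}/\xi$ small along it. The two laws of the data are then at total variation distance at most $1/2$, while $g(1)$ differs by $\delta\mu$. ∎

## APPENDIX

### A.1. Technical lemmas

**Lemma A1.** *Assume (E1) and $\xi\le\kappa_n$. There are variables $\omega_t$, determined by the outer slopes of group $t$, such that*
$$|\eta_{tj}|,|\eta_{tj}^*|\le\omega_t,\qquad|\eta_{tj}-\eta_{tj}^*|\le\omega_t/L,\qquad E\omega_t^4\le Cs^4.$$
*On each block,*
$$E\rho_2(\beta)^4\le Cs^4/K,\qquad E\rho_3(\beta)^6\le Cs^6/K,\qquad E[Z_j]_I^4\le Cs^4/K^2.$$

*Proof.* The noise in each slope has fourth moment at most $Cs^4$. If a jump $\Delta$ affects $S$ or $S^*$ in a kept cell, put $\omega_t=n|\Delta|/(2L)$. Otherwise put $\omega_t=0$. The differences in (3.2) that straddle the jump have consecutive indices $l$, so the numbers of odd and even ones differ by at most one. This gives the first two bounds.

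Such a jump contributes $\pm\omega_t/3$ to the outer slope of its cell, and nothing to the other cells. Apart from this contribution, the outer slopes equal a polynomial sequence plus a vector $\chi$ of noise and Taylor remainders. Since $\xi^a\le s$, we have $E|\chi|^4\le Cs^4$.

Discarding the affected cell would leave distance at most $|\chi|$. Discarding any other leaves distance at least $c\omega_t-|\chi|$, because a coordinate vector on $q-1\ge\nu+2$ points is not a polynomial sequence of degree at most $\nu$. As the affected cell was kept, $\omega_t\le C|\chi|$.

Given the outer slopes, the three $Z_{tj}$ are independent and centered, and at most one $\eta_{tj}$ is nonzero. Thus $Q_{tj}(\beta)$ and $T_t(\beta)$ are centered, with variances at most $Cs^4$ and $Cs^6$. Different groups are independent. Doob's inequality gives the last three bounds. ∎

**Lemma A2.** *Let $K\ge K_0$, and let $u$ be a difference of two members of $\mathcal B$.*

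*(i) On a block, $u$ has Lipschitz constant at most $C(\|u\|+H^a)/H$. Hence $|u_j|_{BV}$ and $|u_j^*|_{BV}$ are at most $C(\|u\|+H^a)$.*

*(ii) If $\|u\|\ge H^a$, then $|u|\ge\|u\|/2$ on a run of at least $cK$ groups.*

*(iii) There is a constant $A_1\ge1$ with the following property. For any three such functions with norms at least $A_1H^a$, there is a run of at least $cK$ groups on which each has modulus at least $c$ times its norm.*

*Proof.* On the block, $u$ is a polynomial $P$ of degree at most $\nu$ plus a remainder bounded by $CH^a$. Since $a\ge1$, the remainder has Lipschitz constant at most $CH^{a-1}$. Markov's inequality for $P$ gives (i). An interval of length $cH$ contains at least $c'K$ whole groups if $K_0$ is large, so (ii) follows.

On any subinterval of length $\theta H$, we have $\sup|P|\ge c_\theta\|P\|$. If $\|u\|/H^a$ is large, then $\sup|u|\ge c_\theta\|u\|/2$ there. By (i), $|u|\ge c_\theta\|u\|/4$ on a further subinterval of length $c'_\theta H$. Applying this to the three functions in turn gives (iii). ∎

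**Lemma A3.** *Let $b,\tilde b\in\mathcal B$ and $u=\tilde b-b$, with $\|u\|\ge H^a$. If $|u|\ge\theta\|u\|$ on a run $J$, then*
$$[2X_j(b)-u_j]_J\le C_\theta\{\rho_2(b)^2+\rho_2(\tilde b)^2\}/\|u\|.$$

*Proof.* Put $D_j=2X_j(b)-u_j=X_j(b)+X_j(\tilde b)$ and $G_j=Q_j(b)-Q_j(\tilde b)$. Then $2G_3=u_1D_2+u_2D_1$, and similarly for $G_1$ and $G_2$. Solving these equations gives
$$D_1=\frac{G_3}{u_2}+\frac{G_2}{u_3}-\frac{u_1G_1}{u_2u_3}.$$
By Lemma A2(i), each coefficient has $|\cdot|_{BV}\le C_\theta/\|u\|$ on $J$. Now apply (6.1). The other indices are symmetric. ∎

### A.2. More on the least favorable staircases

We need a random staircase with a smooth mean and well-spaced jumps. Independent jump points in adjacent cells could come arbitrarily close, so we make them dependent.

Let $D_0,\dots,D_K$ be independent fair Bernoulli variables. Given these, let $U_1,\dots,U_K$ be independent, with $U_j$ uniform on $(0,\frac14)$, $(\frac14,\frac34)$ or $(\frac34,1)$ according as $D_{j-1}+D_j$ is $0$, $1$ or $2$. Each $U_j$ is uniform on $(0,1)$, and the sequence is 1-dependent. Moreover, $U_j<\frac34$ if $D_j=0$, and $U_{j+1}>\frac14$ if $D_j=1$.

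Let $\psi(x)=\{x(1-x)\}^{\nu+2}$ on $[0,1]$ and $\psi=0$ elsewhere. Divide $[0,H]$ into $K$ cells of length $w\ge1/n$, and put $G(x)=\delta\int_0^x\psi(t/H)\,dt$. Let $\Delta_j$ be the increase of $G$ over cell $j$, and let $\tau_j$ be the point at which the fraction $U_j$ of this increase has been completed. Define
$$W(x)=\sum_{j=1}^K\Delta_j1\{x\ge\tau_j\}-G(x).$$
Then $EW(x)=0$, $|W|\le\delta w$, and $W$ vanishes outside the block. On cell $j$ it depends only on $U_j$.

On any interval, the maximum of a nonnegative polynomial of degree $2\nu+4$ is at most a constant $C_0$ times its mean. A quarter of the increase over a cell therefore takes length at least $w/(4C_0)$. It follows that $\tau_{j+1}-\tau_j\ge w/(4C_0)$.

From now on, $W=(W_1,\dots,W_K)$ denotes the vector of values at the design points, divided by $\sigma$ and arranged by cells. In Euclidean norm,
$$|W_j|\le z,\qquad z^2=2n\delta^2w^3/\sigma^2.\tag{A.1}$$
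Let $P_\theta$ be the law of $\theta W+Z$, where $Z$ is an independent standard normal vector.

**Lemma A4.** $\mathrm{TV}(P_1,P_{-1})\le C(Kz^6)^{1/2}$.

The proof combines a local dependence argument from Stein's method [compare Chen and Shao (2004)] with a logarithmic Sobolev inequality. For links between these tools, see Ledoux, Nourdin and Peccati (2015).

*Proof.* We may assume $z\le1$. Put $Y=W+Z$, $R=\operatorname{Cov}(W)$ and $\Sigma=I+R$, and let $\mathcal N=\mathcal N(0,\Sigma)$. The inequality of Gross (1975) states that
$$\mathrm{KL}(P_1,\mathcal N)\le\tfrac12E\big|\Sigma^{1/2}\nabla\log(dP_1/d\mathcal N)(Y)\big|^2.$$
The gradient of the log density of $Y$ is $-E(Z\mid Y)$. The gradient in the display is therefore $\Sigma^{-1}E(W-RZ\mid Y)$, and
$$\mathrm{KL}(P_1,\mathcal N)\le\tfrac12\sum_jE\big|E\{W_j-(RZ)_j\mid Y\}\big|^2.\tag{A.2}$$

Fix $j$. For $m=1,2$, let $V_m$ equal $W$ on the cells $l$ with $|l-j|\le m$, and zero elsewhere. Put
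$$\mathcal E_m=\exp\{-\langle V_m,Z\rangle-|V_m|^2/2\},\qquad B_l=W_jW_l^T-R_{jl},\qquad\Gamma=\sum_{|l-j|\le1}B_lY_l.$$
Inside an expectation, multiplication by $\mathcal E_m$ has the effect of replacing $Y$ by $W-V_m+Z$. Now $W_j$ is centered and independent of $(W-V_1,Z)$. Likewise, each $B_l$ in $\Gamma$ is centered and independent of $(W-V_2,Z)$. Hence
$$E(\mathcal E_1W_j+\mathcal E_2\Gamma\mid Y)=0.$$
Since $R_{jl}=0$ for $|l-j|>1$, the difference between $\mathcal E_1W_j+\mathcal E_2\Gamma$ and $W_j-(RZ)_j$ is
$$W_j\{\mathcal E_1-1+\langle V_1,Z\rangle\}+(\mathcal E_2-1)\Gamma+\sum_{|l-j|\le1}B_lW_l.$$

Given $W$, the variable $\langle V_m,Z\rangle$ is normal with variance at most $5z^2$. Each $B_l$ has Hilbert–Schmidt norm at most $2z^2$, so $E|\Gamma|^4\le Cz^8$. Each of the three terms thus has $L^2$ norm at most $Cz^3$, whatever the number of design points in a cell.

By (A.2), $\mathrm{KL}(P_1,\mathcal N)\le CKz^6$. By symmetry, the same bound holds for $P_{-1}$. Pinsker's inequality and the triangle inequality complete the proof. ∎

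**Lemma A5.** *Let $p\ge1$, and let $\pi_0,\pi_1$ be probability measures on $[-1,1]$ with equal moments of orders $2,\dots,p$. There is an absolute constant $C_1$ such that, if $C_1Kz^4\le1/16$,*
$$\mathrm{TV}\Big(\int P_\theta\,d\pi_0,\int P_\theta\,d\pi_1\Big)\le2(C_1Kz^4)^{(p+1)/4}\le2^{-p}.$$

*Proof.* Let $\tilde W$ be an independent copy of $W$. The squared $L^2(P_0)$ distance between the two likelihood ratios with respect to $P_0$ equals
$$\sum_{l\ge0}\Big\{\int\theta^l\,d(\pi_0-\pi_1)\Big\}^2\frac{E\langle W,\tilde W\rangle^l}{l!}.$$
The term $l=1$ vanishes because $EW=0$. The other terms with $l\le p$ vanish by assumption.

Splitting the cells by parity writes $\langle W,\tilde W\rangle$ as two sums of independent centered variables bounded by $z^2$. Hoeffding's inequality gives $E|\langle W,\tilde W\rangle|^l\le(ClKz^4)^{l/2}$. The squared total variation distance is therefore at most $\sum_{l>p}(C_1Kz^4)^{l/2}$, which proves the lemma. ∎
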